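# Ensembles of independent particle filters without filter stability: an inverse-variance law for the long-run bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average of $M$ independent particle filters with $N$ particles each has a bias of order $1/N$ over a fixed time horizon $T$. We determine how an average of bootstrap filters behaves when $T\gg N$, without assuming that the optimal filter is stable. We consider time-homogeneous models with positive likelihoods and data generated by the model, under three conditions. The laws of the observation sequence from different initial states have a common dominating measure. The signal is asymptotically dominated by an invariant probability. A Monte Carlo variance rate $\sigma^2$, which may depend on the ergodic component of the signal, is bounded.

For any fixed initial segment of the signal, we prove that the expected particle approximation converges, as $N\to\infty$ and $T/N\to\infty$, to the posterior *reweighted by $1/\sigma^2$*. The bias vanishes uniformly in $T$ for all such segments if, and only if, $\sigma^2$ is determined by the observations, as it is for ergodic signals. In that case the mean square error equals the posterior variance times $(1-e^{-\sigma^2T/N})/M$, up to a term that vanishes as $N\to\infty$.

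The three conditions hold for every finite-state model with positive likelihoods. For these models we give necessary and sufficient conditions for time-uniform convergence to the optimal filter, both for the ensemble and for a single filter. We also show that the ensemble converges uniformly in time for all of them if each filter is forced to collapse once, at an early random time. The results are limit theorems and give no rate in $N$.

## 1 Introduction

The resampling step makes particle filters hard to parallelise, and much work has gone into schemes that restrict the interaction among particles [13, 21, 23]. Crisan, Míguez and Ríos [6] studied the extreme choice: run $M$ independent filters with $N$ particles each and average their outputs. For a fixed horizon and bounded positive likelihoods, the variance of this ensemble is $O(1/(MN))$ and its bias is $O(1/N)$; see also [21]. The variance can be reduced by adding processors, so the bias is what limits the scheme.

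Filters are often run for many more steps than they have particles, and the constants in these bounds grow with the horizon. Earlier work on long horizons falls into three groups.

- Time-uniform bounds for filters and smoothers are known under mixing conditions [7, 9], and consistency in time average under weaker ergodicity conditions [20]. These arguments use the fact that the optimal filter forgets old errors.
- Without forgetting, the expected particle approximation has been bounded in total variation [11, 14], but these bounds are informative only when $N$ grows at least linearly with $T$. Likewise, the bias bounds for unweighted ancestral averages obtained under Lyapunov conditions in [8] grow with the depth of the ancestors.
- The collapse of the genealogy [15, 16] and the likelihood estimate for $T$ proportional to $N$ [3] have been analysed under uniform bounds on the model. For Fleming–Viot systems, Bieniek and Burdzy [4] proved convergence of the surviving ancestral line for irreducible finite chains, and Tough [18] obtained a Wright–Fisher limit for reflected diffusions with soft killing.

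These results do not tell us what the ensemble computes in the long run when the state has a component that is never forgotten, such as a label or an unidentified regime. Each filter eventually retains one value of this component. One may hope that the value is drawn from the posterior, so that averaging restores what every single filter has lost.

In this paper we find the law of the retained value. The setting is a time-homogeneous model with positive likelihoods and model-generated data. We assume domination, asymptotic stationarity and a bounded variance rate $\sigma^2$ (Assumptions 1–3). We do not assume irreducibility, mixing, compactness or bounded likelihoods. The results are as follows.

- **The inverse-variance law (Theorem 1).** For a fixed initial segment of the signal, as $N\to\infty$ and $T/N\to\infty$, the expected approximation tends to the posterior reweighted by $1/\sigma^2$. In the example of Section 4, the ensemble assigns probability $0.90$ to a state whose posterior probability is always $0.1$.
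- **Uniform consistency (Theorem 2).** The bias for fixed initial segments vanishes uniformly in $T$ exactly when $\sigma^2$ is a function of the observations. We then obtain the limiting mean square error (MSE) at all horizons.
- **Finite state spaces (Theorem 3).** For an arbitrary transition matrix, we characterise time-uniform convergence to the filter itself. We also give a modified ensemble, still free of communication, that always converges uniformly in time.

The inverse-variance effect has a classical counterpart in population genetics. Gillespie [10] showed, through a diffusion approximation for two types with the same mean offspring number, that the type with the smaller offspring variance is favoured. Weighting particles by their expected future contribution is also a known device [18, 22]. Our contribution is to identify the relevant variance for a general filtering problem and to prove the law with no mixing or moment estimates for the particle system. The proof uses two filtrations. In the first, all observations are known in advance, and an averaging argument along ancestral lines yields the law. In the second, observations arrive sequentially, and a comparison with neutral genetic drift extends it to arbitrarily long horizons.

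Section 2 contains background material and Section 3 the results. Sections 4 and 5 give two examples, and Section 6 discusses limitations. Most lemmas are proved in the appendices.

## 2 Background

### 2.1 Notation and preliminaries

All spaces are standard Borel, so conditional laws and densities can be chosen jointly measurable.

- We write $\alpha(f)=\int f\,d\alpha$ and $d_{TV}(\alpha,\beta)=\sup_A|\alpha(A)-\beta(A)|$.
- Sequences are denoted $x_{s:t}=(x_s,\dots,x_t)$. A function of some coordinates of a path is also regarded as a function of the whole path.
- For vectors, $|z|$ is the $\ell^1$ norm. For matrices, $\langle A,B\rangle=\sum_{i,j}A_{ij}B_{ij}$.
- The letter $S$ always denotes a positive integer.

### 2.2 State-space Markov models with random observations

The signal $(X_t)_{t\ge1}$ is a Markov chain on $\mathcal X$ with initial law $\mu$ and transition kernel $\tau$. Given the signal, the observations $Y_t$ are independent, and $Y_t$ has density $g(\cdot|X_t)$ with respect to (w.r.t.) a $\sigma$-finite measure $dy$. We assume $0<g<\infty$ throughout, and write $g_t(x)=g(Y_t|x)$ and $Y=Y_{1:\infty}$. Probabilities and expectations include the randomness of $Y$.

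We use three conditional laws:

- $\xi_t$, the law of the path $X_{1:t}$ given $Y_{1:t-1}$;
- $\pi_{k|T}$, the law of $X_{1:k}$ given $Y_{1:T}$, for $k\le T\le\infty$;
- $\pi_T$, the law of $X_T$ given $Y_{1:T}$, which is the optimal filter.

Let $\mathcal T_r$ be the set of measurable test functions $f(x_{1:r},Y)$ with values in $[0,1]$. A random variable is *a function of $Y$* if it is almost surely (a.s.) equal to a measurable function of $Y$.

### 2.3 Standard particle filter

We use the bootstrap filter [12] with multinomial resampling, and keep the ancestral path of each particle.

**Algorithm 1.**

1. *Initialisation.* Generation $1$ consists of $N$ independent draws from $\mu$.
2. *Recursive step.* Give the paths $x^{(i)}_{1:t}$ of generation $t$ normalised weights $W_t^{(i)}\propto g_t(x_t^{(i)})$. Each path of generation $t+1$ independently selects a parent according to these weights, copies its path and appends a draw from $\tau$.

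The approximations built from generations $t$ and $T$ are
$$
\xi_t^N=\frac1N\sum_i\delta_{x^{(i)}_{1:t}},\qquad 
\pi^N_{k|T}=\sum_iW_T^{(i)}\delta_{x^{(i)}_{1:k}},\qquad 
\pi^N_T=\sum_iW_T^{(i)}\delta_{x^{(i)}_T}.
$$
The superscript $M\times N$ denotes the average of $M$ filters run independently on the same data. A hat denotes the conditional mean, for example $\hat\pi^N_{k|T}=E[\pi^N_{k|T}|Y]$. This is what the ensemble computes as $M\to\infty$.

Define
$$
L_t=\prod_{s=1}^t\frac{\xi_s^N(g_s)}{\xi_s(g_s)},\qquad L_0=1,\qquad \gamma_t=L_{t-1}\xi_t^N .
$$
Let $\mathcal G_t$ be generated by the whole sequence $Y$ and generations $1,\dots,t$. Given $\mathcal G_t$, the paths of generation $t+1$ are i.i.d. For non-negative functions $F$ of the path and of $Y$, we obtain
$$
E[\gamma_{t+1}(F)|\mathcal G_t]=\frac{\gamma_t(g_t\,\tau F)}{\xi_t(g_t)},\qquad E[\gamma_t(F)|Y]=\xi_t(F),\tag{1}
$$
where $\tau$ integrates out the last coordinate. The second identity follows from the first by induction. Since $L_{t-1}>0$, it shows that the particles a.s. avoid $\xi_t$-null sets.

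Let $\mathcal F_t$ be generated by $Y_{1:t-1}$ and generations $1,\dots,t$. Given $\mathcal F_t$, the observation $Y_t$ has density $y\mapsto\xi_t(g(y|\cdot))$. Hence, for any non-negative $\mathcal F_t$-measurable random function $G$,
$$
E[L_tG(Y_t)|\mathcal F_t]=L_{t-1}\int G(y)\,\xi_t^N(g(y|\cdot))\,dy.\tag{2}
$$
In particular, $L_t$ is a martingale with mean one for the filtration $(\mathcal F_{t+1})$. Weighting by $L_t$ is the change of measure that underlies particle MCMC [1].

## 3 Ensembles of independent particle filters over long horizons

### 3.1 Overview

Let $P_x$ be the law of $Y$ given $X_1=x$.

**Assumption 1.** There is a probability $\lambda$ such that $P_x\ll\lambda$ for every $x$.

**Assumption 2.** There is a $\tau$-invariant probability $\nu$ such that the mass of the singular part of the law of $X_t$ w.r.t. $\nu$ tends to zero.

**Remark 1.** Assumption 1 holds if $\mathcal X$ is countable, or if $\tau$ has a density w.r.t. a $\sigma$-finite measure. Assumption 2 holds if $\mathcal X$ is finite, if the signal is positive Harris recurrent, or if $\mu\ll\nu$ for some invariant probability $\nu$. The measure $\nu$ need not be unique or ergodic.

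For $0\le\ell\le\infty$, let $\Lambda_\ell(x,\cdot)$ be the density of $Y_{1:\ell}$ given $X_1=x$. For $\ell=\infty$ it is taken w.r.t. $\lambda$, and $\Lambda_0=1$. Define the *look-ahead functions*
$$
h_{t,\ell}(x_t)=\frac{\Lambda_\ell(x_t,Y_{t:t+\ell-1})}{\xi_t(\Lambda_\ell(\cdot,Y_{t:t+\ell-1}))},\qquad h_t=h_{t,\infty},\qquad H_t=h_t(X_t).
$$
By Bayes' rule, $h_{t,\ell}$ is the density, w.r.t. $\xi_t$, of the law of $X_{1:t}$ given $Y_{1:t+\ell-1}$. Marginalisation and the tower property give, $\xi_t$-almost everywhere,
$$
h_{t,\ell+1}=\frac{g_t\,\tau h_{t+1,\ell}}{\xi_t(g_t)},\qquad h_{t,\ell}(x)=E[h_t(x)|Y_{1:t+\ell-1}].\tag{3}
$$
Let $\bar P$ be the law of the two-sided stationary model with $X_t\sim\nu$. Let $\bar H_t$ be the analogue of $H_t$ in that model, with the predictor conditioned on all observations before time $t$.

**Lemma 1.** *Under Assumptions 1 and 2:*

*(a) The limit*
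$$
\sigma^2=\lim_{t\to\infty}\frac1t\sum_{s=1}^tH_s\in[1,\infty]
$$
*exists a.s. There is a function $v:\mathcal X\to[1,\infty]$ with $P(\sigma^2=v(X_r))\to1$ as $r\to\infty$. If $\nu$ is ergodic, then $\sigma^2$ is the constant $\bar E\bar H_1$.*

*(b) The sequence $(H_t)$ is tight.*

*(c) $\lim_{\ell\to\infty}\limsup_{t\to\infty}E\,\xi_t(|h_{t,\ell}-h_t|)=0$.*

**Proof:** See Appendix A. $\Box$

We call $\sigma^2$ the *variance rate*. Indeed, $E[H_t|Y]=\xi_t(h_t^2)$, and the terms $\xi_t(h_{t,\ell}^2)-1$ are those that make up the asymptotic relative variance of the particle likelihood estimate [3].

**Assumption 3.** There is a constant $V<\infty$ such that $\sigma^2\le V$ a.s.

**Remark 2.** Suppose that $\nu$ is ergodic and $\tau$ has a density with $g(y|x)\tau(x'|x)\le\bar k(y,x')$ for an integrable $\bar k$. Then Assumption 3 holds with $V=\int\bar k$. To see this, note that the conditional mean of $\bar H_t-1$ given the past observations is the $\chi^2$-divergence between the joint law of $(X_t,Y_{t:\infty})$ and the product of its marginals. By data processing, this can only increase when $Y_{t:\infty}$ is replaced by $(Y_t,X_{t+1})$, and it is then at most $\int\bar k-1$. No lower bound on $g$ or $\tau$ is involved.

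Assumptions 1–3 are in force in Sections 3.2–3.4, and we take $v\le V$. The *reweighted posterior* is
$$
\pi^\star(f)=\frac{E[\sigma^{-2}f\,|\,Y]}{E[\sigma^{-2}|\,Y]},
$$
where $f$ is evaluated along the signal. Its marginal on $x_{1:k}$ is denoted $\pi^\star_{k|\infty}$.

### 3.2 Long-run bias

Define $\Gamma_t(F)=\gamma_t(h_tF)$. If $F\ge0$ depends on $(x_{1:r},Y)$, then (1) and (3) give, for $t\ge r$,
$$
E[\Gamma_{t+1}(F)|\mathcal G_t]=\Gamma_t(F),\qquad E[\Gamma_t(F)|Y]=E[F(X_{1:r},Y)|Y].\tag{4}
$$
The first step is to relate these martingales to the output of the algorithm.

**Lemma 2.** *(a) There is a sequence $\beta_N\to0$ such that, for all $t$ and $f\in\mathcal T_t$,*
$$
E|\Gamma_t(f)-\pi_{t|\infty}(f)|\le t\beta_N,\qquad E|L_t-1|\le t\beta_N,\qquad E|\pi^N_{t|t}(f)-\pi_{t|t}(f)|\le2t\beta_N .
$$
*If $\mathcal X$ has $d$ points, one can take $\beta_N=\sqrt{d/N}$.*

*(b) For fixed $r$, as $\min(N,t)\to\infty$,*
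$$
\sup_{f\in\mathcal T_r}E\Big[|L_{t-1}\xi^N_t(f)-\Gamma_t(f)|+|L_t\pi^N_{r|t}(f)-\Gamma_t(f)|\Big]\to0 .
$$

**Proof:** See Appendix B. $\Box$

A *correction* is a function $u\in\mathcal T_r$ with $u\ge1/V$. Its *defect* is
$$
\kappa(u)=P\big(u(X_{1:r},Y)\ne\sigma^{-2}\big).
$$
By Lemma 1, the correction $u=1/v(x_r)$ has arbitrarily small defect when $r$ is large. Given $u$ and $f\in\mathcal T_r$, set
$$
w=u\binom f{1-f},\qquad Z_t=\Gamma_t(w),\qquad \mathcal C_t=\Gamma_t(1)\,\Gamma_t(ww^\top/u)-Z_tZ_t^\top .
$$
The next lemma states that, on the time scale $N$, the martingale $Z_t$ behaves as if its increments had covariance $\mathcal C_t/N$.

**Lemma 3.** *Let $F$ be a $C^3$ function with compact support on $[0,\infty)^2$. There is a constant $C=C(F,S,V)$ such that, for every $r$ and every correction $u\in\mathcal T_r$,*
$$
\limsup_{N\to\infty}\sup_{f\in\mathcal T_r}\max_{r\le t\le SN}E\bigg|E\bigg[F(Z_t)-F(Z_r)-\frac1{2N}\sum_{s=r}^{t-1}\langle\nabla^2F(Z_s),\mathcal C_s\rangle\,\bigg|\,Y\bigg]\bigg|\le C\kappa(u)^{1/3}.
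$$

**Proof:** See Appendix C. $\Box$

We apply this to the normalised quantities
$$
q_t=\frac{\Gamma_t(uf)}{\Gamma_t(u)},\qquad b_t=\frac{\Gamma_t(u(f-q_t)^2)}{\Gamma_t(u)},\qquad a_t=\frac{\Gamma_t(1)}{\Gamma_t(u)}\in[1,V],
$$
with $q_t=b_t=0$ and $a_t=1$ when $\Gamma_t(1)=0$.

**Lemma 4.** *(a) For every $S$,*
$$
\lim_{\delta\to0}\limsup_{N\to\infty}\max_{t\le SN}P\big(\min\{L_t,\Gamma_t(1)\}<\delta\big)=0 .
$$
*(b) Given $\varphi\in C^3[0,1]$, $S$ and $\varepsilon>0$, there is $\varepsilon'>0$ such that, for every $r$ and every correction $u\in\mathcal T_r$ with $\kappa(u)\le\varepsilon'$,*
$$
\limsup_{N\to\infty}\sup_{f\in\mathcal T_r}\max_{r\le t\le SN}E\bigg|E\bigg[\varphi(q_t)-\frac1{2N}\sum_{s=r}^{t-1}a_sb_s\varphi''(q_s)\,\bigg|\,Y\bigg]-\varphi(\pi^\star(f))\bigg|\le\varepsilon .
$$

**Proof:** Let $F_0(z)=\varphi(q)$, where $q=z_1/|z|$. The second derivative of $F_0$ at $z$ in the direction $z$ is zero. In the direction $(f,1-f)$ it equals
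$$
\frac{\varphi''(q)(f-q)^2-2\varphi'(q)(f-q)}{|z|^2}.
$$
Now $ww^\top/u=u\binom f{1-f}\binom f{1-f}^{\!\top}$, $|Z_s|=\Gamma_s(u)$ and $\Gamma_s(u(f-q_s))=0$. The term containing $\varphi'$ therefore cancels, and
$$
\langle\nabla^2F_0(Z_s),\mathcal C_s\rangle=a_sb_s\varphi''(q_s).\tag{5}
$$
This cancellation is the reason for the factor $\sigma^{-2}$.

Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. For $R\ge1+\log V$, put $\chi_R(z)=\chi(R^{-1}\log|z|)$ and $F=F_0\chi_R$. The entries of $\mathcal C_s$ are bounded by $(V+1)|Z_s|^2$. For $j=1,2$, the derivatives of order $j$ of $F_0$ and $\chi_R$ are $O(|z|^{-j})$ and $O(|z|^{-j}/R)$, respectively. Hence (5) gives
$$
\langle\nabla^2F(Z_s),\mathcal C_s\rangle=\chi_R(Z_s)\,a_sb_s\varphi''(q_s)+O(1/R),\tag{6}
$$
with a constant that depends only on $\varphi$, $\chi$ and $V$. By Lemma 2(a), $Z_r\to E[w|Y]$ in $L^1$, uniformly in $f$. The limit has norm in $[1/V,1]$, so $\chi_R(Z_r)\to1$ in probability.

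For (a), apply Lemma 3 and (6) with $\varphi=1$. Since $|Z_t|\le\Gamma_t(1)$,
$$
\limsup_N\max_{t\le SN}P(\Gamma_t(1)<e^{-2R})\le O(S/R)+C(F,S,V)\,\kappa(u)^{1/3},
$$
where the times $t<r$ are covered by Lemma 2(a). The left side does not depend on $u$. Let $\kappa(u)\to0$ and then $R\to\infty$. Lemma 2 transfers the conclusion to $L_t$.

For (b), apply Lemma 3 and (6) with the given $\varphi$. The cost of removing $\chi_R$ is at most a constant multiple of
$$
(1+S)\max_{t\le SN}P\big(\Gamma_t(1)\notin[Ve^{-R},e^R]\big).
$$
By (a) and Markov's inequality, its upper limit in $N$ is small for large $R$, whatever $u$. Finally, $q_r\to E[uf|Y]/E[u|Y]$ in probability, uniformly in $f$, and this limit is within $2V\kappa(u)$ of $\pi^\star(f)$ in $L^1$. Choose $R$ first and then $\varepsilon'$. $\Box$

Lemma 4 covers horizons of order $N$. To go further, we show that by then the initial segment is frozen. Let $\mathcal D_{k,T}$ be the event that all of generation $T$ descends from a single particle of generation $k$. These events increase with $T$.

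**Lemma 5.** *There is an absolute constant $c_0$ such that $\limsup_{N\to\infty}P(\mathcal D_{k,SN}^c)\le c_0/S$ for all $k$ and $S$.*

**Proof:** See Appendix D. $\Box$

**Theorem 1 (inverse-variance law).** *If Assumptions 1–3 hold, then for all $k$ and $S$,*
$$
\limsup_{N\to\infty}\ \sup_{T\ge SN}\ E\,d_{TV}\big(\hat\pi^N_{k|T},\pi^\star_{k|\infty}\big)\le\frac{c_0}S .
$$
*In particular, the expected distance tends to zero whenever $N\to\infty$ and $T/N\to\infty$.*

**Proof:** Let $T\ge SN$. Choose an indicator $f\in\mathcal T_k$ such that $\hat\pi^N_{k|T}(f)-\pi^\star(f)$ equals the total variation distance. Take a correction $u\in\mathcal T_r$ with $r\ge k$, and let $N$ be large enough that $SN\ge r$. On $\mathcal D_{k,SN}$, the function $f$ has the same value on all paths of generation $SN$ and of every later generation. Thus
$$
E|\pi^N_{k|T}(f)-q_{SN}|\le P(\mathcal D^c_{k,SN})+P(\Gamma_{SN}(1)=0).\tag{7}
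$$
By Lemmas 4(a) and 5, the upper limit of the right side is at most $c_0/S$. By Lemma 4(b) with $\varphi(q)=q$, the upper limit of $\sup_fE|E[q_{SN}|Y]-\pi^\star(f)|$ can be made arbitrarily small by the choice of $u$. $\Box$

**Remark 3.** If $\mu\ll\nu$, the proof of Lemma 1 gives $\sigma^2=v(X_1)$. Then $\pi^\star$ is the exact posterior for the prior proportional to $\mu(dx)/v(x)$. The long-run bias thus amounts to a change of prior. Note also that, for a static component of the state, the marginals of $\pi^N_{1|T}$ and $\pi^N_T$ coincide. For such components, Theorems 1 and 2 are statements about the filter.

### 3.3 Error of the ensemble approximation

**Theorem 2.** *If Assumptions 1–3 hold, the following are equivalent:*

*(i) $\displaystyle\lim_{N\to\infty}\sup_{T\ge k}E\,d_{TV}(\hat\pi^N_{k|T},\pi_{k|T})=0$ for every $k$;*

*(ii) $\sigma^2$ is a function of $Y$.*

*Both hold if $\nu$ is ergodic. When they hold, every $f\in\mathcal T_k$ satisfies*
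$$
\lim_{N\to\infty}\ \sup_{M\ge1,\ T\ge k}E\bigg|E\Big[\big(\pi^{M\times N}_{k|T}(f)-\pi_{k|T}(f)\big)^2\Big|Y\Big]-\frac{1-e^{-\sigma^2T/N}}M\operatorname{Var}(f|Y)\bigg|=0,\tag{8}
$$
*where $\operatorname{Var}(f|Y)$ is the variance of $f$ under $\pi_{k|\infty}$.*

**Proof:** By (3) and martingale convergence,
$$
E\,d_{TV}(\pi_{k|T},\pi_{k|\infty})=\tfrac12E\,\xi_k(|h_{k,T-k+1}-h_k|)\to0\quad\text{as }T\to\infty.\tag{9}
$$
If (i) holds, Theorem 1 and (9) give $\pi^\star_{k|\infty}=\pi_{k|\infty}$ a.s. for every $k$. The density $\sigma^{-2}/E[\sigma^{-2}|Y]$ is then equal to one, which is (ii).

Assume (ii). Then $u=\sigma^{-2}$ is a correction in $\mathcal T_k$ with zero defect. For this choice, $q_t=\Gamma_t(f)/\Gamma_t(1)$, $a_tb_t=\sigma^2b_t$ and $\pi^\star(f)=\pi_{k|\infty}(f)=:m$. Below, $o(1)$ refers to $L^1$ convergence as $N\to\infty$, uniformly in $f\in\mathcal T_k$ and $k\le t\le SN$.

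Apply Lemma 4(b) with $\varphi(q)=q$ to $f$ and to $f^2$, and with $\varphi(q)=q^2$ to $f$. This gives
$$
E[q_t|Y]=m+o(1),\qquad E[b_t+q_t^2|Y]=\operatorname{Var}(f|Y)+m^2+o(1),
$$
$$
E[q_t^2|Y]=m^2+\frac{\sigma^2}N\sum_{s=k}^{t-1}E[b_s|Y]+o(1).
$$
Subtracting the last two relations and using Gronwall's inequality with $\sigma^2\le V$, we find $E[b_t|Y]=e^{-\sigma^2t/N}\operatorname{Var}(f|Y)+o(1)$. Hence
$$
\operatorname{Var}(q_t|Y)=(1-e^{-\sigma^2t/N})\operatorname{Var}(f|Y)+o(1).
$$

We transfer the mean and the variance to $\pi^N_{k|T}(f)$ in three ranges of $T$, uniformly in $f$. Fix a large integer $n$.

- For $T\le n$, Lemma 2(a) shows that the bias and the variance vanish, as does $1-e^{-\sigma^2T/N}$.
- For $n<T\le SN$, Lemmas 2(b) and 4(a) show that $E|\pi^N_{k|T}(f)-q_T|$ is small when $n$ and $N$ are large. By (9), so is $E|\pi_{k|T}(f)-m|$.
- For $T>SN$, inequality (7) compares $\pi^N_{k|T}(f)$ with $q_{SN}$, and $e^{-\sigma^2T/N}\le e^{-\sigma^2S}\le e^{-S}$.

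Let $N\to\infty$, then $n\to\infty$, then $S\to\infty$. The statement about the mean is (i). Given $Y$, the MSE of the ensemble is the squared bias of one filter plus $1/M$ times its variance, which proves (8). The assertion about ergodic $\nu$ follows from Lemma 1(a). $\Box$

### 3.4 Comparison of parallelisation schemes

**Corollary 1.** *Let Assumptions 1–3 hold with $\sigma^2$ constant, and let $f\in\mathcal T_k$ satisfy $E\operatorname{Var}(f|Y)>0$. Fix $M\ge2$, and let $N\to\infty$ with $\sigma^2T/(MN)\to x\in(0,\infty]$. Then*
$$
\frac{E\big(\pi^{M\times N}_{k|T}(f)-\pi_{k|T}(f)\big)^2}{E\big(\pi^{MN}_{k|T}(f)-\pi_{k|T}(f)\big)^2}\ \longrightarrow\ \frac{1-e^{-Mx}}{M(1-e^{-x})}<1,
$$
*where $\pi^{MN}_{k|T}$ is the output of a single filter with $MN$ particles.*

**Proof:** Apply (8) to both schemes. The limit equals $(1+e^{-x}+\dots+e^{-(M-1)x})/M$. $\Box$

The time–error index of [6] is the product of running time and MSE. Since the ensemble runs $M$ times faster, its index improves on the centralised one by a factor that tends to $M$ as $x\to0$ and to $M^2$ as $x\to\infty$. Under the hypotheses of the corollary, splitting the particles improves accuracy as well as speed.

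### 3.5 Approximation of the filter on finite state spaces

Let $\mathcal X$ have $d$ points, with $\tau$ and $\mu$ arbitrary, and let $\mathcal X_0$ be the set of transient states. Assumptions 1 and 2 hold. On the event that the signal is absorbed in a recurrent class $\mathcal R$, the proof of Lemma 1 gives
$$
\sigma^2=v(\mathcal R):=\bar E\bigg[\sum_{x\in\mathcal R}\frac{\bar P(X_0=x\,|\,Y_s,\ s\in\mathbb Z)^2}{\bar P(X_0=x\,|\,Y_s,\ s<0)}\bigg],\tag{10}
$$
where $\bar P$ is now the stationary model on $\mathcal R$ and $0/0=0$. Dropping the square shows that $v(\mathcal R)\le d$, so Assumption 3 holds as well. We set $v=v(\mathcal R)$ on $\mathcal R$ and $v=1$ on $\mathcal X_0$.

A *phase* is a sequence $c=(c_t)_{t\ge1}$ of cyclic subclasses of a recurrent class, in which $c_{t+1}$ is the successor of $c_t$. An aperiodic class has a single phase. There are finitely many phases, and the signal eventually follows one of them, which we denote $\Theta$.

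Let $\omega^c_t$ be the filter at time $t$ computed from the uniform prior on $c_1$. For a probability vector $\alpha$, let
$$
\Delta_t(\alpha)=\Big|\alpha-\sum_c\alpha(c_t)\,\omega_t^c\Big| .
$$

**Lemma 6.** *For every $\varepsilon>0$ there are $\ell$ and $C$ such that, for all $N$ and $t>\ell$,*
$$
E\Delta_t(\pi_t^N)\le\varepsilon+CN^{-1/2}+C\,E\pi^N_{t-\ell}(\mathcal X_0).
$$
*This remains true if the algorithm is modified up to generation $t-\ell$. It also holds for the exact filter, without the term $CN^{-1/2}$.*

**Proof:** See Appendix E. $\Box$

We also consider the following variant.

**Algorithm 2 (one forced collapse).** Each filter independently draws a time $T^*$ uniformly from $\{1,\dots,\lceil N^{1/3}\rceil\}$. It follows Algorithm 1, except that all particles of generation $T^*+1$ share one parent, drawn according to the weights $W^{(i)}_{T^*}$.

**Theorem 3.** *Let $\mathcal X$ be finite and $g>0$, with $\tau$ and $\mu$ arbitrary.*

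*(a) Let $\pi_T^\star(x)\propto\pi_T(x)/v(x)$. Then $E\,d_{TV}(\hat\pi^N_T,\pi^\star_T)\to0$ whenever $N\to\infty$ and $T/N\to\infty$.*

*(b) $\lim_{M,N\to\infty}\sup_TE\,d_{TV}(\pi_T^{M\times N},\pi_T)=0$ if, and only if, $\sigma^2$ is a function of $Y$.*

*(c) $\lim_{N\to\infty}\sup_TE\,d_{TV}(\pi_T^N,\pi_T)=0$ if, and only if, $\Theta$ is a function of $Y$.*

*(d) If the filters follow Algorithm 2, then $\lim_{M,N\to\infty}\sup_TE\,d_{TV}(\pi_T^{M\times N},\pi_T)=0$ with no further condition.*

**Proof:** Let $\theta_c=P(\Theta=c|Y)$. We have $E\pi_T(\mathcal X_0)\to0$ and $\pi_T(c_T)\to\theta_c$ in $L^1$. Lemma 6 gives
$$
\lim_{T\to\infty}E\Big|\pi_T-\sum_c\theta_c\,\omega_T^c\Big|=0.\tag{11}
$$
Next consider $E\pi^N_{k|T}(x_k\in\mathcal X_0)$. For $T\ge SN$, Theorem 1 bounds it by $c_0/S+VP(X_k\in\mathcal X_0)+o(1)$. For $k\le T\le SN$, identity (1) bounds it by $P(L_T<\delta)+P(X_k\in\mathcal X_0)/\delta$. Using Lemma 4(a), and taking the limits in the order $N$, $k$, $\delta$, $S$, we obtain
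$$
\lim_{k\to\infty}\limsup_{N\to\infty}\sup_{T\ge k}E\pi^N_{k|T}(x_k\in\mathcal X_0)=0.
$$
A path that is in a recurrent state at time $k$ stays in its phase. Lemma 6 therefore gives
$$
\lim_{k\to\infty}\ \limsup_{\min(N,T)\to\infty}E\Big|\pi_T^N-\sum_c\pi^N_{k|T}(x_k\in c_k)\,\omega^c_T\Big|=0.\tag{12}
$$
The measures $\omega_T^c$ are functions of $Y$ and have disjoint supports. Bounded values of $T$ are covered by Lemma 2(a). Moreover, $E|\pi_T^{M\times N}-\hat\pi^N_T|\le\sqrt{d/M}$ for both algorithms, so (b) and (d) only concern $\hat\pi^N_T$.

(a) By (12) and Theorem 1, $\hat\pi_T^N$ is asymptotically equal to $\sum_c\theta_c^\star\omega_T^c$, where $\theta_c^\star\propto\theta_c/v(c)$ and $v(c)$ is the value of $v$ on the class of $c$. By (11), so is $\pi_T^\star$.

(b) Sufficiency follows from (11), (12) and Theorem 2. Conversely, uniform convergence and (a) force $\theta_c^\star=\theta_c$ for all $c$. Thus $\sigma^2=v(\Theta)$ is constant given $Y$.

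(c) If $\Theta$ is a function of $Y$, so is $\sigma^2$. The conditional variance of $1\{X_k\in c_k\}$ given $Y$ then has mean at most $P(X_k\in\mathcal X_0)$. Convergence follows from (8) with $M=1$, (11) and (12).

Conversely, on $\mathcal D_{k,T}$ at most one coefficient in (12) is non-zero. The coefficient vector is then at distance at least $1-\max_c\theta_c$ from $(\theta_c)$. By Lemma 5, uniform convergence forces $\max_c\theta_c=1$ a.s.

(d) Fix $\varepsilon$, the corresponding $\ell$ of Lemma 6, and a large $n$. The probability that $T^*\le n$ or $T-\ell\le T^*<T$ tends to zero with $N$, uniformly in $T$. Condition on any other value of $T^*$.

If $T^*\ge T$, the output is that of Algorithm 1 at a time $T\le\lceil N^{1/3}\rceil$. Its mean error is $O(N^{-1/6})$ by Lemma 2(a).

If $n<T^*<T-\ell$, the same bound shows that the law of the common parent given $Y$ is within $O(N^{-1/6})$ of $\pi_{T^*}$ in mean. By (11), the parent therefore lies in $c_{T^*}$ with conditional probability close to $\theta_c$, and is transient with small probability. The descendants of a recurrent parent stay in its phase. By Lemma 6, the expected output is close to $\sum_c\theta_c\omega_T^c$, and hence to $\pi_T$ by (11). Let $N\to\infty$, then $n\to\infty$, then $\varepsilon\to0$. $\Box$

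**Remark 4.** The condition in (c) is of the same type as the detectability condition that characterises stability of the finite-state filter in continuous time [19]. The condition in (b) is strictly weaker. For example, it holds for every irreducible signal, including periodic signals whose phase cannot be observed.

## 4 Example: Two indistinguishable regimes

Let $\mathcal X=\{0,1,\dots,n\}$, with observations in $\{1,\dots,n\}$. State $0$ is absorbing and emits uniform observations. From any other state, the signal jumps to a uniform point of $\{1,\dots,n\}$. Such a state is observed exactly with probability $\alpha\in(0,1)$, and otherwise emits a uniform observation. The prior gives mass $p$ to state $0$ and is uniform on the rest.

Both regimes produce i.i.d. uniform observations, so $\pi_T(0)=p$ for all $T$. The law of $Y_{t+1:\infty}$ does not depend on $X_t$, so $h_t=ng_t$. Formula (10) gives the variance rate $1$ for state $0$, and $v=1+\alpha^2(n-1)$ for the other class. By Theorem 3(a), as $N\to\infty$ and $T/N\to\infty$,
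$$
\hat\pi^N_T(0)\longrightarrow\frac{pv}{pv+1-p}\quad\text{in }L^1 .
$$
For $p=0.1$, $\alpha=0.9$ and $n=101$ we have $v=82$, and the limit is $82/91\approx0.90$. Increasing $M$ only concentrates the ensemble on this wrong value. With Algorithm 2, the ensemble converges to the correct value $0.1$, uniformly in time.

## 5 Example: A linear Gaussian signal with a static label

Let $X_t=(\vartheta,U_t)$, where
$$
U_{t+1}=AU_t+\eta_{t+1},\qquad Y_t=BU_t+\zeta_t .
$$
The matrix $A$ has spectral radius less than one, and the noises are independent i.i.d. centred Gaussian sequences with non-singular covariances. The static label $\vartheta$ may have any joint law with $U_1$. It could represent the origin of a target. The filter never forgets the prior of $\vartheta$, and the likelihoods are in general not bounded away from zero.

The law $P_x$ depends only on the second component of $x$, whose kernel has a density, so Assumption 1 holds. Assumption 2 holds with $\nu$ equal to the product of the law of $\vartheta$ and the stationary Gaussian law. Under $\bar P$ the label is independent of the ergodic process $(U,Y)$, so $\sigma^2=\bar E\bar H_1$ is constant.

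Let $\Sigma_p$ and $\Sigma_s$ be the steady-state prediction and smoothing covariances of $U_t$. Both are non-singular, because they dominate the covariance of $U_t$ given $(U_{t-1},U_{t+1},Y_t)$. Diagonalising them simultaneously and evaluating a Gaussian integral in each coordinate gives
$$
\sigma^2=\frac{\det\Sigma_p}{\det\Sigma_s}<\infty .
$$
Theorem 2 applies. For any bounded function of $\vartheta$, the ensemble converges to the filter uniformly in time as $M,N\to\infty$, with the MSE given by (8). A single filter has a long-run MSE equal to the full posterior variance, in the limit $N\to\infty$, $T/N\to\infty$.

## 6 Discussion

Under Assumptions 1–3, a bootstrap filter settles on one initial segment of the signal after a time of order $N$. We have shown that this segment is asymptotically a draw from the posterior reweighted by the inverse variance rate. When the observations determine that rate, averaging independent filters recovers the posterior at every horizon. When they do not, a bias remains that is removed neither by more filters nor, uniformly in time, by more particles. On finite state spaces this leads to exact criteria for time-uniform convergence to the filter.

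The results have several limitations. They give no rate in $N$. They use multinomial resampling and observations generated by the model, which enter through identity (2) and Lemma 1. On general state spaces they concern fixed initial segments and static components, and not the whole filter. Assumption 1 excludes a continuous static parameter that the data identify exactly. Finally, we have not verified the assumptions for the Lorenz and FitzHugh–Nagumo models simulated in [6].

## Appendix A. Proof of Lemma 1

**Changing the prior.** Fix $r$. For a probability $\alpha$ on $\mathcal X$, write $P_\alpha=\int P_x\,\alpha(dx)$. For $t\ge r$, let $H^\alpha_{t,\ell}$ be the value at $X_t$ of the look-ahead function computed from $Y_{r:\infty}$ with prior $\alpha$ for $X_r$.

We claim that, for two priors $\alpha,\beta$ and each $\ell\le\infty$,
$$
H^\alpha_{t,\ell}/H^\beta_{t,\ell}\to1\quad\text{as }t\to\infty\tag{13}
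$$
for $\lambda$-almost every $Y_{r:\infty}$ at which both $P_\alpha$ and $P_\beta$ have positive density. This is the merging argument of Blackwell and Dubins [5]. Let $\bar\alpha=(\alpha+\beta)/2$, and let $D_t$ be the density of $P_\alpha$ w.r.t. $P_{\bar\alpha}$ on $\sigma(Y_{r:t})$. It is a bounded martingale, and its limit $D_\infty$ is positive on the set considered. The numerators of the look-ahead functions do not depend on the prior, and their denominators are conditional densities of the observations. Hence
$$
H^{\bar\alpha}_{t,\ell}/H^\alpha_{t,\ell}=D_{t+\ell-1}/D_{t-1}\to1 .
$$
The same holds for $\beta$, which proves (13).

**The stationary model.** Let $\bar H_{t,\ell}$ be the version of $\bar H_t$ with look-ahead $\ell$. Under $\bar P$, the sequence $(\bar H_t)$ is stationary, positive and finite. By Birkhoff's ergodic theorem, its averages converge to a shift-invariant limit $\bar\sigma^2\in(0,\infty]$ with mean $\bar E\bar H_1$. The law of $\bar H_{t,\ell}/\bar H_t$ does not depend on $t$. This ratio tends to $1$ a.s. as $\ell\to\infty$, by the analogue of (3) and martingale convergence.

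Apply (13) conditionally on the observations before time $r$, with $\alpha$ the predictor of $X_r$ and $\beta=\nu$. Both densities are positive a.s., since $Y_{r:\infty}$ has conditional law $P_\alpha$ and unconditional law $P_\nu$. We conclude that, under $\bar P$:

- the averages of $H^\nu_{t,\infty}$ converge to $\bar\sigma^2$;
- the sequence $H^\nu_{t,\infty}$ is tight;
- $H^\nu_{t,\ell}/H^\nu_{t,\infty}\to1$ in probability as $t\to\infty$ and then $\ell\to\infty$.

In particular, $G=1/(1+\bar\sigma^2)$ is a.s. the same function of $(X_t,Y_t)_{t\ge r}$ for every $r$. By the Markov property, its conditional mean given $(X_s)_{s\le r}$ and $(Y_s)_{s<r}$ has the form $\phi(X_r)$, and this converges to $G$ as $r\to\infty$. The law of $(\phi(X_r),G)$ does not depend on $r$, so $G=\phi(X_r)$ a.s. Thus $\bar\sigma^2=v(X_r)$ for all $r$, for some function $v$. If $\nu$ is ergodic, this invariant variable is constant.

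**The given model.** Choose a set $E_r$ on which the law of $X_r$ is absolutely continuous w.r.t. $\nu$. Restricted to $\{X_r\in E_r\}$, the law of $(X_t,Y_t)_{t\ge r}$ is absolutely continuous w.r.t. its law under $\bar P$. The three properties above therefore hold on this event, with limit $v(X_r)$, and $P_\nu$ has positive density at $Y_{r:\infty}$ there.

Apply (13) conditionally on $Y_{1:r-1}$, with $\alpha$ the predictor of $X_r$ and $\beta=\nu$. The three properties pass to the variables $h_{t,\ell}(X_t)$ on $\{X_r\in E_r\}$.

So far we have used only the invariance of $\nu$. In the finite case, we may take $\nu$ to be the invariant law of a recurrent class $\mathcal R$ and $E_r=\mathcal R$, which gives (10).

Under Assumption 2 we can arrange that $P(X_r\in E_r)\to1$. This proves (b), and proves (a) except for the bound $\sigma^2\ge1$. It also proves (c), because
$$
E\,\xi_t(|h_{t,\ell}-h_t|)=2E\big(1-h_{t,\ell}(X_t)/H_t\big)_+ .
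$$

Finally, let $A\in\sigma(X_{1:r},Y_{1:r})$. For $s>r$ we have $E[1_A/H_s]\le E\,\xi_s(A)=P(A)$, and $E[1/H_s]\le1$ for all $s$. The inequality between harmonic and arithmetic means and Fatou's lemma give $E[1_A\sigma^{-2}]\le P(A)$. Since $r$ and $A$ are arbitrary, $\sigma^2\ge1$ a.s., and we may take $v\ge1$. $\Box$

## Appendix B. Proof of Lemma 2

Let $F$ be a function of $(x_{1:s},Y)$ with $0\le F\le h_{s,\ell}$ for some $\ell$. By (3) and Jensen's inequality,
$$
E\,\xi_s((F-K)_+)\le E\,\xi_s((h_s-K)_+)\le P(H_s>K).
$$
Split $F$ as $\min(F,K)+(F-K)_+$. Conditional independence, (1) and $EL_{s-1}=1$ give
$$
E\big|\gamma_s(F)-E[\gamma_s(F)|\mathcal G_{s-1}]\big|\le\beta_N:=\inf_{K>0}\Big\{\frac K{\sqrt N}+2\sup_tP(H_t>K)\Big\}.\tag{14}
$$
By Lemma 1(b), $\beta_N\to0$.

By the Cauchy–Schwarz inequality, the left side of (14) is also at most $(E\,\xi_s(F^2)/N)^{1/2}\le(EH_s/N)^{1/2}$. If $\mathcal X$ has $d$ points, then $h_s(x)\le1/P(X_s=x|Y_{1:s-1})$, so $EH_s\le d$.

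For $f\in\mathcal T_t$, identities (1) and (3) show that $E[\gamma_t(h_{t,j}f)|\mathcal G_s]=\gamma_s(F_s)$ with $0\le F_s\le h_{s,j+t-s}$. Summing (14) over $s\le t$ gives
$$
E|\gamma_t(h_{t,j}f)-\xi_t(h_{t,j}f)|\le t\beta_N .
$$
For $j=0,1,\infty$, the quantity $\gamma_t(h_{t,j}f)$ equals $L_{t-1}\xi_t^N(f)$, $L_t\pi^N_{t|t}(f)$ and $\Gamma_t(f)$, respectively. Part (a) follows, since $|\pi^N_{t|t}(f)-L_t\pi^N_{t|t}(f)|\le|L_t-1|$.

If $f\in\mathcal T_r$ and $s\ge r$, then $F_s=h_{s,j+t-s}f$. Sum (14) over the last $\ell$ steps only, where $t-\ell\ge r$. For $j=0,1$ we obtain
$$
E|\gamma_t(h_{t,j}f)-\Gamma_t(f)|\le2\ell\beta_N+E\,\xi_{t-\ell}(|h_{t-\ell,j+\ell}-h_{t-\ell}|).
$$
Part (b) follows from Lemma 1(c). $\Box$

## Appendix C. Proof of Lemma 3

Fix $K\ge1$ and write $\kappa=\kappa(u)$. Constants $C$ depend only on $F$, $S$ and $V$. Terms $o(1)$ tend to zero as $N\to\infty$, uniformly in $f$ and $t\le SN$. We write $G\approx G'$ if
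$$
E\big|E[G-G'|Y]\big|\le C(K^{-1}+K^2\kappa)+o(1).
$$

**Step 1: discarding atypical paths.** Let
$$
U_j=\frac1N\sum_{s=r+1}^j\Big(h_s(x_s)-\frac1u\Big).
$$
Along the signal, $\max_{r\le j\le SN}|U_j|\to0$ a.s. on the event $\{u=\sigma^{-2}\}$. We can therefore choose $\delta=\delta_N\to0$, with $\delta\ge V/N$, such that the sets
$$
B_s=\{|U_j|\le\delta\text{ for }r\le j\le s\}
$$
satisfy $P(X_{1:SN}\notin B_{SN})\le\kappa+o(1)$. For every path and $s>r$,
$$
h_s1_{B_s}\le3\delta N,\qquad\frac1N\sum_{s=r+1}^{SN}h_s1_{B_s}\le VS+\delta.\tag{15}
$$
Put $\tilde Z_s=\Gamma_s(w1_{B_s})$ and $\bar Z_s=E[\tilde Z_s|\mathcal G_{s-1}]$. By (4), $\bar Z_s\le\tilde Z_{s-1}$ in each coordinate, and
$$
E|Z_s-\tilde Z_s|\le E\Gamma_s(1_{B_s^c})\le\kappa+o(1),\qquad\sum_{s=r+1}^{SN}E|\tilde Z_{s-1}-\bar Z_s|\le\kappa+o(1).\tag{16}
$$
For the second bound, note that the sum telescopes to $E|\tilde Z_r|-E|\tilde Z_{SN}|$.

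**Step 2: stopping.** Let $\zeta_s=(L_s,\tilde Z_s)$. Define $\mathcal G$-stopping times by $\rho_0=r$ and
$$
\rho_{i+1}=\inf\{s>\rho_i:\|\zeta_s-\zeta_{\rho_i}\|_\infty>K^{-2}\}.
$$
By the maximal inequality, with probability at least $1-2/K$ neither $L_s$ nor $\Gamma_s(1)$ ever exceeds $K$. On that event, between consecutive finite times $\rho_i$, some coordinate of $\zeta$ crosses an interval of the grid of mesh $K^{-2}/2$ in $[0,K]$.

Each coordinate is a non-negative supermartingale in some filtration, by (2) or by Step 1. Doob's upcrossing inequality bounds the expected total number of crossings in terms of $K$ alone. Hence there is $J=J(K)$ such that
$$
\rho=\min\big\{t,\ \rho_J,\ \inf\{s\ge r:\max(L_s,\Gamma_s(1))>K\}\big\}
$$
satisfies $P(\rho<t)\le3/K$. In particular, $F(Z_t)\approx F(\tilde Z_\rho)$.

**Step 3: Taylor expansion.** Given $\mathcal G_{s-1}$, the vector $\tilde Z_s$ is a sum of $N$ i.i.d. terms. Its conditional covariance is
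$$
Q_s=\frac1N\Big(L_{s-1}E[\Gamma_s(h_s1_{B_s}ww^\top)|\mathcal G_{s-1}]-\bar Z_s\bar Z_s^\top\Big).
$$
On the event $\{r<s\le\rho\}\in\mathcal G_{s-1}$, each term has norm at most $3K\delta$ by (15), and $\operatorname{tr}Q_s\le3K\delta|\bar Z_s|\le3K^2\delta$. Rosenthal's inequality bounds the conditional third absolute moment of $\tilde Z_s-\bar Z_s$ by
$$
C\big(K\delta\operatorname{tr}Q_s+(\operatorname{tr}Q_s)^{3/2}\big)\le CK\sqrt\delta\,\operatorname{tr}Q_s .
$$
Moreover, $E\sum_{r<s\le\rho}\operatorname{tr}Q_s\le K(VS+\delta)$ by (4) and (15).

Expand $F(\tilde Z_s)$ to second order around $\bar Z_s$. The linear term has conditional mean zero, and the remainders sum to $o(1)$ in $L^1$. By (16), we may replace $\bar Z_s$ by $\tilde Z_{s-1}$ in the arguments of $F$ and $\nabla^2F$. Summing over $s$ gives
$$
F(Z_t)-F(Z_r)\approx\frac1{2N}\sum_{r<s\le\rho}\Big\langle\nabla^2F(\tilde Z_{s-1}),\ L_{s-1}\Gamma_s(h_s1_{B_s}ww^\top)-\bar Z_s\bar Z_s^\top\Big\rangle.\tag{17}
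$$

**Step 4: averaging.** We replace $h_s$ by $1/u$ in (17), in the spirit of stochastic averaging [17]. Let
$$
A_s=L_{s-1}\nabla^2F(\tilde Z_{s-1}),\qquad G_s=\frac1N\Gamma_s\big((h_s-1/u)1_{B_s}ww^\top\big).
$$
We must show that $\sum_{r<s\le\rho}\langle A_s,G_s\rangle\approx0$.

For $\rho_i<s\le\min(\rho_{i+1},\rho)$ we have $\|A_s-A_{\rho_i+1}\|\le C/K$. Also $E\sum_s\|G_s\|\le C$ by (4) and (15). We may therefore freeze $A_s$ at $A_{\rho_i+1}$ on each such interval.

Define
$$
\Psi_s=\Gamma_s\bigg(ww^\top\,\frac1N\sum_{j=r+1}^s(h_j-1/u)1_{B_j}\bigg).
$$
The normalised sum equals $U_j$ at the last $j\le s$ for which the path is in $B_j$. Thus $\|\Psi_s\|\le C\delta\,\Gamma_s(1)$. By (4),
$$
E[\Psi_s-\Psi_{s-1}|\mathcal G_{s-1}]=E[G_s|\mathcal G_{s-1}].
$$
The frozen coefficients are predictable and bounded. Consequently, the frozen sum has the same conditional mean given $Y$ as
$$
\sum_{i<J}1\{\rho_i<\rho\}\big\langle A_{\rho_i+1},\ \Psi_{\min(\rho_{i+1},\rho)}-\Psi_{\rho_i}\big\rangle .
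$$
By optional stopping for $\Gamma_s(1)$, this has $L^1$ norm at most $CJK\delta=o(1)$.

**Step 5: conclusion.** In (17), with $1/u$ in place of $h_s$, remove $1_{B_s}$ using (16). Then replace $\Gamma_s(ww^\top/u)$ by its conditional mean $\Gamma_{s-1}(ww^\top/u)$, whose entries are at most $K$ on $\{s\le\rho\}$.

Replacing $\tilde Z_{s-1}$ and $\bar Z_s$ by $Z_{s-1}$ costs at most $CK^2\kappa+o(1)$, again by (16). Replacing $L_{s-1}$ by $\Gamma_{s-1}(1)$ costs $o(1)$, by Lemma 2(b) with $f=1$.

The summand is now $\langle\nabla^2F(Z_{s-1}),\mathcal C_{s-1}\rangle$. It is bounded by $C$, because $\Gamma_s(1)\le V|Z_s|$ and $F$ has compact support. Extending the sum from $s\le\rho$ to $s\le t$ therefore costs at most $C/K$.

The upper limit in the lemma is thus at most $C(K^{-1}+K^2\kappa)$. Take $K=\kappa^{-1/3}$, or let $K\to\infty$ if $\kappa=0$. $\Box$

## Appendix D. Proof of Lemma 5

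**Colouring.** Append an independent fair coin to the state at every time. This changes neither the genealogy nor $h_t$, and it preserves Assumptions 1–3. Let $A$ be the set of paths whose coin at time $k$ shows heads, and put $p_t=\xi_t^N(A)$ for $t\ge k$. The coins are independent of the genealogy, so
$$
P(\mathcal D_{k,t}^c)\le2P(0<p_t<1).\tag{18}
$$
The values $0$ and $1$ are absorbing for $p_t$.

**Comparison with neutral drift.** Let $\psi_0(p)=1\{0<p<1\}$ and $\psi_{n+1}(p)=E\,\psi_n(\mathrm{Bin}(N,p)/N)$. Bernstein polynomials of concave functions are concave, so every $\psi_n$ is concave.

Given $\mathcal F_t$ and $Y_t$, the variable $Np_{t+1}$ is binomial with parameter $\xi_t^N(1_Ag_t)/\xi_t^N(g_t)$. Under the density $y\mapsto\xi_t^N(g(y|\cdot))$, this parameter has mean $p_t$. Identity (2) and Jensen's inequality give
$$
E[L_t\psi_n(p_{t+1})|\mathcal F_t]\le L_{t-1}\psi_{n+1}(p_t).\tag{19}
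$$

For $Np$ an integer, $\psi_N(p)$ is the probability that both types survive $N$ generations of the neutral Wright–Fisher model. In that model, the expected number of distinct parents of $j\le N$ individuals is
$$
N\big(1-(1-1/N)^j\big)\le j-\frac{j(j-1)}{3N}.
$$
Let $1+z_n$ be the expected number of ancestors of the population $n$ generations back. Then $z_{n+1}\le z_n-z_n^2/(3N)$, so $z_N\le3$. By symmetry, each individual has descendants after $N$ generations with probability at most $4/N$. Hence $\psi_N(p)\le4\min(p,1-p)$. Iterating (19), we obtain
$$
E\big[L_{t+N-1}1\{0<p_{t+N}<1\}\,\big|\,\mathcal F_t\big]\le4L_{t-1}\min(p_t,1-p_t).\tag{20}
$$

**Approach to the boundary.** For $0<\eta<1/2$, let $\varphi(q)=\sqrt{q+\eta}+\sqrt{1-q+\eta}$. This function is concave and takes values in $[1,2]$. On $[\eta,1-\eta]$ it satisfies $-q(1-q)\varphi''(q)\ge1/16$.

Apply Lemma 4(b) with this $\varphi$, with $\varepsilon=1/2$ and with $f=1_A$, for which $b_s=q_s(1-q_s)$. For a suitable correction and all large $N$,
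$$
\frac1{32N}\sum_{s=r}^{SN-1}P(\eta\le q_s\le1-\eta)\le2 .
$$
There is thus a deterministic time $t\in[SN/2,SN)$ with $P(\eta\le q_t\le1-\eta)\le128/S+o(1)$.

Since $1/V\le u\le1$, we have $\Gamma_t(A)\le Vq_t\Gamma_t(1)$ and $\Gamma_t(A^c)\le V(1-q_t)\Gamma_t(1)$. By Lemmas 2(b) and 4(a), $p_t-\Gamma_t(A)/\Gamma_t(1)\to0$ in probability. Therefore
$$
P\big(\min(p_t,1-p_t)>2V\eta\big)\le128/S+o(1).
$$
Combining this with (20) gives, for every $\delta>0$,
$$
P(0<p_{(S+1)N}<1)\le\frac{128}S+P(L_{t+N-1}<\delta)+\frac{8V\eta}\delta+o(1).
$$
Let $N\to\infty$, then $\eta\to0$, then $\delta\to0$, using Lemma 4(a). By (18), $\limsup_NP(\mathcal D^c_{k,(S+1)N})\le256/S$. The lemma follows with $c_0=512$. $\Box$

## Appendix E. Proof of Lemma 6

Let $\Phi$ be the exact filter update from time $t-\ell$ to time $t$, and let $R_s=\max_xg_s(x)/\min_xg_s(x)$. There are finitely many observation laws, so the variables $R_s$ are tight.

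We first show forgetting within a phase, by the projective-metric argument of [2]. Choose $n_0$ such that the $n_0$-step transition probabilities from $c_s$ to $c_{s+n_0}$ are all positive, for every phase $c$ and time $s$. Choose $R$ such that $P(R_s\le R|X_s=x)\ge1/2$ for all $x$. Call a block of $n_0$ steps *good* if $R_s\le R$ throughout. Given the signal, disjoint blocks are good independently, each with probability at least $2^{-n_0}$.

Within a phase, the unnormalised update over any block is a positive matrix, so it does not expand Hilbert's projective metric. Over a good block, the ratios of its entries are bounded by a fixed constant. By Birkhoff's contraction theorem, it then has an image of bounded diameter and contracts the metric by a fixed factor less than one.

Hence, for a large multiple $\ell$ of $n_0$, the largest value of $|\Phi\alpha-\Phi\alpha'|$ over pairs supported on the same set $c_{t-\ell}$ has mean at most $\varepsilon/2$, uniformly in $t$. Since $\omega_t^c=\Phi\omega^c_{t-\ell}$, this quantity bounds $\Delta_t(\Phi\alpha)$ for every $\alpha$ supported on recurrent states.

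Next choose $R'$ such that $R_s\le R'$ at all $\ell$ steps with probability at least $1-\varepsilon/4$, uniformly in $t$. On that event, each step of the filter is Lipschitz with a fixed constant. Given $Y$, each sampling step has mean error at most $\sqrt{d/N}$. Thus, on that event, the conditional mean of $|\pi_t^N-\Phi\pi^N_{t-\ell}|$ is at most $CN^{-1/2}$. On the same event, moving the transient mass of $\pi^N_{t-\ell}$ to a recurrent state changes $\Phi\pi^N_{t-\ell}$ by at most $C\pi^N_{t-\ell}(\mathcal X_0)$.

Since $\Delta_t$ is $2$-Lipschitz and bounded by $2$, the inequality follows. The argument uses only the last $\ell$ steps of the algorithm. For the exact filter there are no sampling errors. $\Box$

## References

1. C. Andrieu, A. Doucet and R. Holenstein. Particle Markov chain Monte Carlo methods. *J. R. Stat. Soc. B* 72, 2010.
2. R. Atar and O. Zeitouni. Exponential stability for nonlinear filtering. *Ann. Inst. H. Poincaré Probab. Statist.* 33, 1997.
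3. J. Bérard, P. Del Moral and A. Doucet. A lognormal central limit theorem for particle approximations of normalizing constants. *Electron. J. Probab.* 19, 2014.
4. M. Bieniek and K. Burdzy. The distribution of the spine of a Fleming–Viot type process. *Stochastic Process. Appl.* 128, 2018.
5. D. Blackwell and L. Dubins. Merging of opinions with increasing information. *Ann. Math. Statist.* 33, 1962.
6. D. Crisan, J. Míguez and G. Ríos. A simple scheme for the parallelisation of particle filters and its application to the tracking of complex stochastic systems. arXiv:1407.8071, 2014.
7. P. Del Moral, A. Doucet and S. S. Singh. A backward particle interpretation of Feynman–Kac formulae. *ESAIM Math. Model. Numer. Anal.* 44, 2010.
8. P. Del Moral, M. Gerber and A. Jasra. A Lyapunov approach to lagged Feynman–Kac particle models. arXiv:2612.36287, 2026.
9. P. Del Moral and A. Guionnet. On the stability of interacting processes with applications to filtering and genetic algorithms. *Ann. Inst. H. Poincaré Probab. Statist.* 37, 2001.
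10. J. H. Gillespie. Natural selection for within-generation variance in offspring number. *Genetics* 76, 1974.
11. N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. J. Foster and A. Krishnamurthy. Reject, resample, repeat: understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.
12. N. Gordon, D. Salmond and A. F. M. Smith. Novel approach to nonlinear/non-Gaussian Bayesian state estimation. *IEE Proc. F* 140, 1993.
13. K. Heine and N. Whiteley. Fluctuations, stability and instability of a distributed particle filter with local exchange. *Stochastic Process. Appl.* 127, 2017.
14. J. H. Huggins and D. M. Roy. Sequential Monte Carlo as approximate sampling: bounds, adaptive resampling via $\infty$-ESS, and an application to particle Gibbs. *Bernoulli* 25, 2019.
15. P. E. Jacob, L. M. Murray and S. Rubenthaler. Path storage in the particle filter. *Stat. Comput.* 25, 2015.
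16. J. Koskela, P. A. Jenkins, A. M. Johansen and D. Spanò. Asymptotic genealogies of interacting particle systems with an application to sequential Monte Carlo. *Ann. Statist.* 48, 2020.
17. T. G. Kurtz. Averaging for martingale problems and stochastic approximation. In *Applied Stochastic Analysis*, Springer, 1992.
18. O. Tough. Scaling limit of the Fleming–Viot multicolor process. *Ann. Probab.* 51, 2023.
19. R. van Handel. Observability and nonlinear filtering. *Probab. Theory Related Fields* 145, 2009.
20. R. van Handel. Uniform time average consistency of Monte Carlo particle filters. *Stochastic Process. Appl.* 119, 2009.
21. C. Vergé, C. Dubarry, P. Del Moral and E. Moulines. On parallel implementation of sequential Monte Carlo methods: the island particle model. *Stat. Comput.* 25, 2015.
22. N. Whiteley and A. Lee. Twisted particle filters. *Ann. Statist.* 42, 2014.
23. N. Whiteley, A. Lee and K. Heine. On the role of interaction in sequential Monte Carlo algorithms. *Bernoulli* 22, 2016.
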